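# The worst-case effect of boundary constraints on unconstrained parameter estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** If some coordinates of a parameter are restricted to be nonnegative, the estimators of the other coordinates are in general neither asymptotically centred nor asymptotically normal. We determine how large this effect can be, given only the number $b$ of constraints. For a correctly specified likelihood, the asymptotic bias of any linear function of the estimator is at most $\sqrt{b/(2\pi)}$ standard errors. The bound is sharp for every $b$, and it is attained only when the constraints are orthogonal and all of them bind. It follows from a dimension-free inequality between the distance of an estimate from its boundary and the directional derivative of the loss. We then show that any cone which nearly attains the bound behaves like an orthant, down to the fluctuations of the estimator. This gives the worst-case coverage of the Wald interval and the worst-case mean squared error, both with an additive error that vanishes as $b$ grows. The bias bound and the worst-case critical value extend to quasi-likelihoods. The conditionally specified Poisson graphical model at independence turns out to be an exact worst case.

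*Some key words:* Asymptotic bias, Coverage probability, Directional derivatives, Gaussian isoperimetry, Quasi-likelihood.

## 1 Introduction

An estimator computed under inequality constraints behaves, near the boundary, like the projection of a Gaussian vector onto a polyhedron. This description goes back to Chernoff (1954) and was developed by Self and Liang (1987), Geyer (1994) and Andrews (1999). Recently, Lee, Bhattacharya and Subba Rao (2026) used the directional derivatives at the minimiser to write the limit as a mixture of point masses and skew-normal laws. They emphasise that the boundary also distorts the estimators of parameters which are not constrained, and they illustrate, with one constraint, that normal confidence intervals for such parameters can have the wrong coverage.

Their mixture has $2^b$ components. It depends on two matrices and on the unknown distances of the population parameter from the boundary. It is therefore natural to ask what holds for all these mixtures at once. How far can $b$ constraints displace the estimator of an unconstrained parameter, and which arrangement of the constraints is the worst?

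Two lines of work bear on this question. The first compares restricted and unrestricted estimators of a linear function. Rueda and Salvador (1995) show that one or two constraints never increase the mean squared error of the Gaussian maximum likelihood estimator. Shinozaki and Chang (1999) and Fernández, Rueda and Salvador (2000) show that five orthogonal constraints can. Other failures are known for the tree order (Lee, 1988; Hwang and Peddada, 1994) and for circular cones (Fernández, Rueda and Salvador, 1999). Freyberger and Kappenberg (2026) study how the risk depends on the projection metric, and Ketz (2018) and Cox (2026) construct intervals that remain valid near the boundary. To our knowledge, this literature does not identify the worst case over all systems of $b$ constraints.

The second line concerns the vector $\mathbb E\,\Pi_K(Z)$, where $\Pi_K$ is the projection onto a convex cone $K$ and $Z$ is standard normal. This vector controls the spread of the chi-bar-squared weights (Goldstein, Nourdin and Peccati, 2017) and the power of the likelihood ratio test (Wei, Wainwright and Guntuboyina, 2019). The result closest to ours is due to Kabluchko (2026). Using spherical isoperimetry, he proves that among all closed convex cones in $\mathbb R^b$ the Lorentz cone maximises $\|\mathbb E\,\Pi_K(Z)\|^2$, with value $b/4-3/8+o(1)$. For $b=2$ the Lorentz cone is a quadrant, so his theorem contains our bias bound for two binding constraints and a correct likelihood. For $b\ge3$ the Lorentz cone is not polyhedral.

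To see what remains, let $K$ range over the cones in $\mathbb R^b$ defined by $b$ inequalities. The orthant and Kabluchko's theorem give
$$
\sqrt{\frac b{2\pi}}\;\le\;\sup_K\|\mathbb E\,\Pi_K(Z)\|\;\le\;\frac{\sqrt b}{2}.
$$
The two sides differ by a multiple of $\sqrt b$, whereas the estimator fluctuates on a scale of order one. These bounds therefore do not determine the worst-case critical value even to first order, and an argument that uses only convexity cannot close the gap.

In Section 2 we show that the lower bound is the truth for every $b$. We allow a misspecified likelihood and a population parameter near the boundary, and we identify all cases of equality. In Section 3 we turn to coverage. We show that the smallest critical value which is valid at level $1-\alpha$ for all systems of $b$ constraints is
$$
\sqrt{\frac b{2\pi}}+\sqrt{\frac12-\frac1{2\pi}}\;\Phi^{-1}(1-\alpha)+o(1),\qquad b\to\infty .
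$$
The second term requires a stability theorem for nearly extremal cones. Section 4 treats the graphical model that motivated Lee et al. (2026). The proofs are in the appendices.

All our statements concern the Gaussian limit problem. Thus "bias" means the mean of the limit law, and limits in $b$ are taken after the limit in the sample size. In the normal linear model with known variance the limit problem is exact.

## 2 The bias of estimators restricted to a rectangular cone

### 2.1 Notation and preliminary identities

Throughout, $N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $Z$ is a standard normal vector with law $\gamma$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_K$ for the Euclidean projection onto $K$. The operations $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $|x|$, and inequalities between vectors, act entrywise.

We largely follow the notation of Lee et al. (2026). Let $B=\{1,\dots,b\}$ index the restricted coordinates and $U=\{b+1,\dots,p\}$ the unrestricted ones. Given positive definite matrices $W$ and $\Sigma$, and $\xi\in(-\infty,0]^b$, define
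$$
\widehat\delta=\mathop{\arg\min}_{\delta\in\mathbb R^p:\ \delta_B\ge\xi}\ \tfrac12(\delta-\widetilde\delta)^\top W(\delta-\widetilde\delta),\qquad \widetilde\delta\sim N(0,\Sigma).\tag{1}
$$
Under the usual conditions, $\widehat\delta$ is the limit in distribution of $\sqrt n(\widehat\theta-\theta_0)$. Here $W$ is the expected Hessian of the loss, $\Sigma$ is the sandwich variance and $\xi=-\lim\sqrt n\,\theta_{0,B}$. A correctly specified likelihood has $W=\Sigma^{-1}$. Any $b$ linearly independent affine constraints can be put in this form.

Let $M=W_{BB}-W_{BU}W_{UU}^{-1}W_{UB}$. Minimising first over $\delta_U$ shows that $\widehat\delta_B$ minimises $(x-\widetilde\delta_B)^\top M(x-\widetilde\delta_B)$ over $x\ge\xi$, and that
$$
\widehat\delta_U=\delta^U-W_{UU}^{-1}W_{UB}\widehat\delta_B,\qquad \delta^U=\widetilde\delta_U+W_{UU}^{-1}W_{UB}\widetilde\delta_B.\tag{2}
$$
Define
$$
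d=\widehat\delta_B-\xi,\qquad \lambda=M(\widehat\delta_B-\widetilde\delta_B).
$$
Thus $d_j$ is the distance of the $j$th estimate from its boundary, and $\lambda_j$ is the directional derivative of the loss in (1), at the minimiser, along the $j$th axis. The first order conditions are
$$
d\ge0,\qquad\lambda\ge0,\qquad d_j\lambda_j=0\quad(j\in B).\tag{3}
$$
The signs of these quantities select the mixture component in Theorem 2.1 of Lee et al. (2026). We will study their sizes.

Let $\kappa_B$ and $\kappa$ be the largest eigenvalues of $M\Sigma_{BB}$ and $W\Sigma$. Since $(W^{-1})_{BB}=M^{-1}$, we have $\kappa_B\le\kappa$. Both equal one when $W=\Sigma^{-1}$.

Suppose the parameter of interest is $a^\top\theta$, with $a\ne0$, and put $h=a_B-W_{BU}W_{UU}^{-1}a_U$. By (2) and block inversion,
$$
a^\top\widehat\delta=h^\top\widehat\delta_B+a_U^\top\delta^U,\qquad a^\top W^{-1}a=h^\top M^{-1}h+a_U^\top W_{UU}^{-1}a_U.\tag{4}
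$$
We define the standardised error $Y$ and the number $\rho\in[0,1]$ by
$$
Y=\frac{a^\top\widehat\delta}{(\kappa\,a^\top W^{-1}a)^{1/2}},\qquad \rho^2=\frac{h^\top M^{-1}h}{a^\top W^{-1}a}.
$$
When $W=\Sigma^{-1}$, the denominator of $Y$ is the classical standard error, and $\rho$ is the multiple correlation of $a^\top\widetilde\delta$ with $\widetilde\delta_B$. Finally, let
$$
r_b=\sqrt{\frac b{2\pi}},\qquad \sigma^2=\operatorname{var}(N_+)=\frac12-\frac1{2\pi},\qquad \sigma_\rho^2=1-\rho^2+\rho^2\sigma^2 .
$$

**Example 2.1 (Orthogonal constraints).** Let $p=b+1$, $\xi=0$, $W=\Sigma^{-1}$ and $0\le\rho<1$. Take $\widetilde\delta_B=Z$ and $\widetilde\delta_p=\rho b^{-1/2}\sum_jZ_j+(1-\rho^2)^{1/2}N$, with $N$ independent of $Z$. For the unconstrained coordinate, (2) gives
$$
Y=\widehat\delta_p=\frac\rho{\sqrt b}\sum_{j=1}^b(Z_j)_++(1-\rho^2)^{1/2}N,\tag{5}
$$
which has mean $\rho r_b$ and variance $\sigma_\rho^2$. The value $\rho=1$ is obtained with $p=b$ and $a=(1,\dots,1)^\top$. This is the example of Shinozaki and Chang (1999).

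### 2.2 An inequality between distances and directional derivatives

Consider first $p=b=1$, $W=\Sigma=1$ and $\xi=0$. Then $d=N_+$ and $\lambda=N_-$, so $\mathbb E[d]\,\mathbb E[\lambda]=1/(2\pi)$. When other constraints are present, $\mathbb E[d_j]$ can be arbitrarily many standard errors, as happens under the tree order. The next theorem shows that the product can never exceed its one-dimensional value.

**Theorem 2.1.** *For every $j\in B$ and $k>0$,*
$$
\mathbb E[d_j^k]\;\mathbb E[\lambda_j^k]\le\kappa_B^k\,\big(\mathbb E[N_+^k]\big)^2 .
$$
*In particular, $\mathbb E[d_j]\,\mathbb E[\lambda_j]\le\kappa_B/(2\pi)$, whatever the number and position of the other constraints.*

The idea is to compare two samples. If $d_j$ is large in one and $\lambda_j$ is large in the other, then (3) forces the samples to be far apart. Gaussian isoperimetry turns this separation into a one-dimensional inequality of Prékopa–Leindler type.

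### 2.3 The largest possible bias

**Theorem 2.2.** *Let $\mu=\mathbb E[\widehat\delta]$. Then*
$$
\mu^\top W\mu=\sum_{j=1}^b\mathbb E[\lambda_j]\,\big(\mathbb E[d_j]+\xi_j\big)\le\frac{\kappa_B\,b}{2\pi}.\tag{6}
$$
*Equality holds if and only if $\xi=0$, $M$ is diagonal and $\Sigma_{BB}=\kappa_BM^{-1}$. Further, for every $a\neq0$,*
$$
|a^\top\mu|\le r_b\,(\kappa_B\,h^\top M^{-1}h)^{1/2},\qquad |\mathbb E[Y]|\le\rho\,r_b.\tag{7}
$$

By Example 2.1, (7) is attained for every $b$ and $\rho$. Thus the worst case for bias occurs when the constrained estimators are uncorrelated. The geometric form of the result does not need linearly independent constraints.

**Corollary 2.1.** *If $K$ is an intersection of $b$ closed half-spaces of $\mathbb R^q$, each containing the origin, then $\|\mathbb E\,\Pi_K(Z)\|^2\le b/(2\pi)$.*

**Remark 2.1.** Let $W=\Sigma^{-1}$ and $\xi=0$. The number of $j$ with $d_j>0$ is the random degrees of freedom of the chi-bar-squared law. Goldstein et al. (2017, Theorem 4.1) bound its variance by $2\mu^\top W\mu$, so by (6) the variance is at most $b/\pi$. For general convex cones the sharp bound is $(b-2)/2+o(1)$ (Kabluchko, 2026).

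**Remark 2.2.** When $W\neq\Sigma^{-1}$, no bound of this kind holds in units of the sandwich standard error. Take $p=2$, $b=1$, $\xi=0$, $\Sigma=I$ and $W_{21}/W_{22}=-w$. Then $\widehat\delta_2=\widetilde\delta_2+w(\widetilde\delta_1)_-$. Its mean is unbounded in $w$, although the sandwich standard error is one. This is why $Y$ is standardised by $\kappa W^{-1}$, the smallest multiple of $W^{-1}$ that dominates $\Sigma$.

## 3 Coverage of Wald intervals in the presence of constrained nuisance parameters

### 3.1 A bound for any number of constraints

The interval $a^\top\widehat\theta\pm r(\kappa\,a^\top W^{-1}a/n)^{1/2}$ has limiting coverage $\operatorname{pr}(|Y|\le r)$. Theorem 2.2 gives a valid choice of $r$ that does not involve $\xi$.

**Corollary 3.1.** *For every $z>0$,*
$$
\operatorname{pr}\big(|Y|\le\rho r_b+z+\mathbb E[(N-z)_+]\big)\ge2\Phi(z)-1 .
$$
*In particular, $r=1.97+0.399\,\rho\sqrt b$ gives coverage at least $0.95$.*

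### 3.2 The worst case when there are many constraints

A system of constraints with slightly less bias than (5), but with more variance, could have lower coverage. We show that for large $b$ this trade-off gains nothing. Let $\mathrm{CP}_b(r,\rho)$ be the infimum of $\operatorname{pr}(|Y|\le r)$ over all $(p,\Sigma,\xi,a)$ with $W=\Sigma^{-1}$ and with the given values of $b$ and $\rho$.

**Theorem 3.1.** *As $b\to\infty$,*
$$
\sup_{r\ge0,\ 0\le\rho\le1}\left|\mathrm{CP}_b(r,\rho)-\left\{\Phi\Big(\frac{r-\rho r_b}{\sigma_\rho}\Big)-\Phi\Big(\frac{-r-\rho r_b}{\sigma_\rho}\Big)\right\}\right|\to0 .
$$

Hence, as $b\to\infty$, the classical interval keeps its nominal level in the worst case if and only if $\rho\sqrt b\to0$. If $\rho\sqrt b$ tends to $1$, $2$ or $5$, the worst-case coverage of the 95% interval tends to about $0.93$, $0.87$ or $0.49$.

The orthant example is also the worst case for mean squared error, up to a vanishing term.

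**Corollary 3.2.** *Over the class defining $\mathrm{CP}_b(r,\rho)$, and uniformly in $\rho$,*
$$
\sup\mathbb E[Y^2]=1+\rho^2\Big(\frac{b-1}{2\pi}-\frac12\Big)+o(1),\qquad b\to\infty .
$$

We now allow $W\ne\Sigma^{-1}$. Let $q_b(\alpha)$ be the smallest $r$ such that $\operatorname{pr}(|Y|\le r)\ge1-\alpha$ for all $(p,W,\Sigma,\xi,a)$ with $b$ constraints.

**Theorem 3.2.** *For fixed $0<\alpha\le1/2$,*
$$
q_b(\alpha)=r_b+\sigma\,\Phi^{-1}(1-\alpha)+o(1),\qquad b\to\infty .
$$
*The same expansion holds if the class is restricted to $W=\Sigma^{-1}$ and $a_B=0$.*

At the 95% level the constant term is $0.96$ to two decimals, compared with $1.97$ in Corollary 3.1. The proofs in this subsection use compactness and give no rate for the $o(1)$ terms.

### 3.3 Cones that nearly attain the bias bound

Two results underlie Section 3.2. The first shows that, for a one-sided tail probability, it suffices to consider a population parameter at the vertex of a cone.

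**Lemma 3.1.** *Let $K=\{x:Ax\ge\xi\}$ with $\xi\le0$, let $u$ be a unit vector and let $r>0$. Put $K'=\{x:(A-\xi u^\top/r)x\ge0\}$. If $u^\top\Pi_K(z)>r$, then $u^\top\Pi_{K'}(z)>r$.*

The second is a stability version of Theorem 2.2.

**Theorem 3.3.** *For each $b$ in a sequence tending to infinity, let $A$ be a nonsingular $b\times b$ matrix and $T$ a symmetric matrix with $0\prec T\preceq I$. Put*
$$
K=\{x:Ax\ge0\},\qquad X=\Pi_K(TZ),\qquad m=\mathbb E[X],\qquad u=m/\|m\|.
$$
*Suppose $\|m\|/r_b\to1$. Then there are orthonormal bases $v_1,\dots,v_b$, with $u=b^{-1/2}\sum_jv_j$, such that*
$$
\mathbb E\Big\|X-\sum_{j=1}^b(v_j^\top Z)_+\,v_j\Big\|^2=o(b)\tag{8}
$$
*and, with a remainder that tends to zero in $L^2$,*
$$
u^\top(X-m)=\frac12u^\top TZ+\frac1{2\sqrt b}\sum_{j=1}^b\Big(|v_j^\top Z|-\sqrt{2/\pi}\Big)+o(1).\tag{9}
$$
*If also $\|Tu\|^2\to\omega$, then $u^\top(X-m)$ converges in distribution to $N\big(0,(\omega+1-2/\pi)/4\big)$. This variance is at most $\sigma^2$, and it equals $\sigma^2$ when $T=I$.*

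No assumption is made on the conditioning of $A$. Note that (9) is much finer than (8), which controls $u^\top X$ only to within $o(\sqrt b)$. To pass from one to the other, we show that the set of active constraints is almost determined by the signs of the $v_j^\top Z$. It then carries little information about their absolute values, and this identifies the gradient of $u^\top X$.

## 4 The Poisson graphical model

Lee et al. (2026, Section 5) consider counts whose conditional distributions are Poisson. With $\nu$ counts $x_1,\dots,x_\nu$, the log conditional intensities are
$$
\eta_i=\psi_i-\sum_{j\ne i}\phi_{ij}x_j,\qquad \phi_{ij}=\phi_{ji}\ge0,
$$
and the loss for one observation is $\sum_i(e^{\eta_i}-x_i\eta_i)$. The intercepts are unconstrained, and $b=\nu(\nu-1)/2$.

Suppose the counts are independent with common mean $\tau$, so that $\xi=0$. Replace $\psi_i$ by $\psi_i^*=\psi_i-\tau\sum_{j\ne i}\phi_{ij}$, which does not change $M$ or $\Sigma_{BB}$. The scores for $\psi_i^*$ and $\phi_{ij}$ are $-(x_i-\tau)$ and $2(x_i-\tau)(x_j-\tau)$. They are all uncorrelated, with variances $\tau$ and $4\tau^2$. The expected Hessian is diagonal, with entries $\tau$ and $2\tau^2$. Hence
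$$
M=2\tau^2I,\qquad\Sigma_{BB}=\tau^{-2}I,\qquad\kappa_B=2,
$$
and equality holds in (6).

The error in $\sum_i\psi_i=\sum_i\psi_i^*+2\tau\sum_{i<j}\phi_{ij}$ has the limit $(\nu/\tau)^{1/2}N+2\sum_{j\le b}(Z_j)_+$. Divided by its sandwich standard error, this is exactly (5) with $\rho^2=4b/(4b+\nu/\tau)$. The simulations of Lee et al. use $\tau=e$ and $\nu=3$. In that setting the average intercept has an asymptotic bias of $0.66$ standard errors. With $\nu=10$ the bias is $2.65$ standard errors.

## A Background results on Gaussian measure

In the appendices we write $c=(2\pi)^{-1/2}=\mathbb E[N_+]$, so that $r_b=c\sqrt b$. For a Borel set $E\subset\mathbb R^q$, let $E^r$ be the set of points at distance less than $r$ from $E$. We use three published results.

**(G1)** (Borell, 1975; Sudakov and Tsirelson, 1978.) If $\gamma(E)\ge\Phi(x)$, then $\gamma(E^r)\ge\Phi(x+r)$ for all $r>0$.

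**(G2)** (Barchiesi and Julin, 2017, Theorem 1.) There is an absolute constant $c_0>0$ such that, if $q\ge2$, $\gamma(E)=\Phi(x)$ and $r>0$, then
$$
\gamma(E^r)-\Phi(x+r)\ge c_0\,r\,e^{x^2-(|x|+r+4)^2/2}\min_{\|v\|=1}\gamma\big(E\,\triangle\,\{z:v^\top z<x\}\big)^2 .
$$

**(G3)** (See Boucheron, Lugosi and Massart, 2013, Chapters 3 and 5.) If $f$ is $\ell$-Lipschitz, then
$$
\operatorname{var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2\le\ell^2,\qquad \mathbb E\,e^{f(Z)-\mathbb Ef(Z)}\le e^{\ell^2/2}.
$$

We also use the fact that $\Pi_K$ is 1-Lipschitz when $K$ is closed and convex.

For a Borel function $f:\mathbb R^q\to\mathbb R$, we call $F(x)=\inf\{s:\gamma(f\le s)\ge\Phi(x)\}$ the *rearrangement* of $f$. It is nondecreasing, $F(N)$ has the law of $f(Z)$, and
$$
\gamma\big(f\le F(x)\big)\ge\Phi(x),\qquad\gamma\big(f\ge F(x)\big)\ge\Phi(-x).\tag{10}
$$
We abbreviate $\mathbb E[f(Z)]$ to $\mathbb E[f]$.

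## B Auxiliary lemmas

Call a pair of nonnegative Borel functions $f,g$ on $\mathbb R^q$ *separated* if
$$
f(z)\,g(z')\le\tfrac14\|z-z'\|^2\qquad\text{for all }z,z'.
$$
The basic example is $f=(v^\top z)_+$ and $g=(v^\top z)_-$, for a unit vector $v$.

Deducing a bound on a product of integrals from a two-point condition is in the spirit of Maurey (1991). The proof of the first lemma is the classical transport proof of the Prékopa–Leindler inequality (see Gardner, 2002). We write it out because we need the equality case.

**Lemma B.1.** *Let $F,G:\mathbb R\to[0,\infty)$ be nondecreasing, with neither identically zero, and suppose*
$$
F(x)G(y)\le\Big(\frac{x+y}2\Big)_+^2\qquad\text{for all }x,y.\tag{11}
$$
*Then $\mathbb E[F(N)^k]\,\mathbb E[G(N)^k]\le(\mathbb E[N_+^k])^2$ for every $k>0$. If equality holds for some $k$, then $F(x)=\beta x_+$ and $G(x)=x_+/\beta$ for some $\beta>0$.*

*Proof.* By (11), both functions grow at most quadratically. Hence $I_F=\mathbb E[F(N)^k]$ and $I_G=\mathbb E[G(N)^k]$ are finite and positive. Let $x(t)$ and $y(t)$, $0<t<1$, be the quantile functions of the densities $F^k\varphi/I_F$ and $G^k\varphi/I_G$.

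Each density is supported on an interval, and is locally bounded away from zero and infinity in its interior. So $x$ and $y$ are increasing and locally Lipschitz, and almost everywhere
$$
F(x)^k\varphi(x)\,x'=I_F,\qquad G(y)^k\varphi(y)\,y'=I_G .
$$
Put $w=(x+y)/2$. Then
$$
w_+^k\ge\{F(x)G(y)\}^{k/2},\qquad w'\ge(x'y')^{1/2},\qquad\varphi(w)=e^{(x-y)^2/8}\{\varphi(x)\varphi(y)\}^{1/2}.
$$
Therefore
$$
\mathbb E[N_+^k]\ge\int_0^1w_+^k\,\varphi(w)\,w'\,dt\ge(I_FI_G)^{1/2}\int_0^1e^{(x-y)^2/8}\,dt\ge(I_FI_G)^{1/2}.
$$

Equality forces $x\equiv y$, so $F=\beta^2G$ almost everywhere for some $\beta>0$. Then (11) gives $F(s)\le\beta s_+$ and $G(s)\le s_+/\beta$ for almost all $s$. Equality of the product of the integrals makes both of these equalities almost everywhere. By monotonicity they hold everywhere. $\square$

**Lemma B.2.** *If $(f,g)$ is separated, then the rearrangements $F,G$ satisfy (11). Consequently $\mathbb E[f^k]\,\mathbb E[g^k]\le(\mathbb E[N_+^k])^2$ for every $k>0$, with the convention $0\cdot\infty=0$.*

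*Proof.* Suppose $r=2\{F(x)G(y)\}^{1/2}>0$. By separation, the set $\{f\ge F(x)\}^r$ does not meet $\{g\ge G(y)\}$. By (10) and (G1),
$$
\Phi(r-x)+\Phi(-y)\le1,
$$
that is, $r\le x+y$. This proves (11). The moment bound follows from Lemma B.1, and is trivial if $F$ or $G$ vanishes identically. $\square$

**Lemma B.3.** *For every $\varepsilon>0$ there is an $\eta>0$ with the following property. If $q\ge2$ and $(f,g)$ is a separated pair on $\mathbb R^q$ with $\mathbb E[f^2]=\mathbb E[g^2]$ and $\mathbb E[f]\,\mathbb E[g]\ge c^2-\eta$, then there is a unit vector $v$ such that*
$$
\mathbb E\big[\{f(Z)-(v^\top Z)_+\}^2\big]+\mathbb E\big[\{g(Z)-(v^\top Z)_-\}^2\big]\le\varepsilon.\tag{12}
$$

*Proof.* Take separated pairs $(f_n,g_n)$, in arbitrary dimensions $q_n\ge2$, with $\mathbb E[f_n^2]=\mathbb E[g_n^2]$ and $\mathbb E[f_n]\mathbb E[g_n]\to c^2$. It suffices to find a subsequence and unit vectors $v_n$ for which the left side of (12) tends to zero.

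We first identify the limits of the rearrangements $F_n,G_n$. Lemma B.2 with $k=2$ gives $\mathbb E[f_n^2]\le1/2$. Hence $F_n(x)^2\Phi(-x)\le1/2$, and likewise for $G_n$. By Helly's theorem we may assume that $F_n\to F$ and $G_n\to G$ pointwise. The limits satisfy (11), and the bound on the second moments gives $\mathbb E[F(N)]\mathbb E[G(N)]=c^2$. By Lemma B.1, $F(x)=\beta x_+$ and $G(x)=x_+/\beta$.

For large $n$, (11) gives $F_n(x)\le(x+1)^2/\{4G_n(1)\}$, where $G_n(1)\to1/\beta$. A similar bound holds for $G_n$. By dominated convergence, all moments of $f_n$ and $g_n$ converge. Equality of the second moments then gives $\beta=1$.

We next identify the level sets. Fix $s>0$. The sets $\{f_n>s\}$ and $\{g_n>s\}$ have measures tending to $\Phi(-s)$, and they are at distance at least $2s$. So the $2s$-enlargement of either set has measure at most $\Phi(s)+o(1)$. By (G2) with $r=2s$, there are unit vectors $v_n(s)$ and $w_n(s)$ such that
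$$
\gamma\big(\{f_n>s\}\triangle\{v_n(s)^\top z>s\}\big)\to0,\qquad\gamma\big(\{g_n>s\}\triangle\{w_n(s)^\top z>s\}\big)\to0 .
$$

Separation with $z=z'$ gives $f_ng_n\equiv0$. Hence, for all $s,t>0$,
$$
\operatorname{pr}\big(v_n(s)^\top Z>s,\ w_n(t)^\top Z>t\big)\to0 .
$$
This probability is a continuous function of the correlation $v_n(s)^\top w_n(t)$, and it is positive on $(-1,1]$. Therefore $\|v_n(s)+w_n(t)\|\to0$. With $v_n=v_n(1)$, it follows that $\|v_n(s)-v_n\|\to0$ and $\|w_n(s)+v_n\|\to0$ for every $s>0$. Thus
$$
\mathbb E\big|f_n(Z)-(v_n^\top Z)_+\big|=\int_0^\infty\gamma\big(\{f_n>s\}\triangle\{v_n^\top z>s\}\big)\,ds\to0,
$$
because the integrand tends to zero and is at most $\min(1,s^{-2})$. Since the fourth moments are bounded, the convergence also holds in $L^2$. The same argument applies to $g_n$ and $(v_n^\top Z)_-$. $\square$

## C Proof of results in Section 2

*Proof of Theorem 2.1.* Write $\widetilde\delta_B=LZ$, where $L$ is any $b\times b$ matrix with $LL^\top=\Sigma_{BB}$. Then $L^\top ML\preceq\kappa_BI$. Regard $d$ and $\lambda$ as functions of the value $z$ of $Z$; they are Lipschitz.

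For two values $z,z'$, put $\Delta=d(z)-d(z')$ and $\widetilde\Delta=L(z-z')$. Then $\lambda(z)-\lambda(z')=M(\Delta-\widetilde\Delta)$. By (3),
$$
\begin{aligned}
\sum_{j=1}^b\big\{d_j(z)\lambda_j(z')+d_j(z')\lambda_j(z)\big\}
&=\Delta^\top M(\widetilde\Delta-\Delta)\\
&=\tfrac14\widetilde\Delta^\top M\widetilde\Delta-\big(\Delta-\tfrac12\widetilde\Delta\big)^\top M\big(\Delta-\tfrac12\widetilde\Delta\big)\\
&\le\frac{\kappa_B}4\|z-z'\|^2 .
\end{aligned}\tag{13}
$$
Every term on the left is nonnegative. So each pair $(\kappa_B^{-1/2}d_j,\kappa_B^{-1/2}\lambda_j)$ is separated, and Lemma B.2 gives the result. $\square$

*Proof of Theorem 2.2.* By (2), $\mu_U=-W_{UU}^{-1}W_{UB}\mu_B$, and so $\mu^\top W\mu=\mu_B^\top M\mu_B$. Since $\mu_B=\mathbb E[d]+\xi$ and $M\mu_B=\mathbb E[\lambda]$, this is the identity in (6). The inequality follows from $\xi\le0$ and Theorem 2.1. By (4), $a^\top\mu=h^\top\mu_B$, and (7) follows from the Cauchy–Schwarz inequality and $\kappa_B\le\kappa$.

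Suppose the three stated conditions hold. Then $\widehat\delta_B=(\widetilde\delta_B)_+$, and $\mu_B^\top M\mu_B=c^2\sum_jM_{jj}\Sigma_{jj}=c^2\kappa_Bb$.

Conversely, suppose equality holds in (6). Then $\mathbb E[d_j]\mathbb E[\lambda_j]=c^2\kappa_B$ and $\xi_j\mathbb E[\lambda_j]=0$ for every $j$. Hence $\xi=0$. For $b=1$ the other two conditions are automatic, so let $b\ge2$.

Choose $\beta_j>0$ so that $d_j/\beta_j$ and $\beta_j\lambda_j$ have equal second moments. After division by $\kappa_B^{1/2}$, this pair satisfies the hypotheses of Lemma B.3 for every $\varepsilon$. By compactness of the unit sphere and continuity of $d$ and $\lambda$, there is a matrix $V$ with unit rows such that, with $D=\operatorname{diag}(\beta_j)$,
$$
d(z)=\kappa_B^{1/2}D(Vz)_+,\qquad\lambda(z)=\kappa_B^{1/2}D^{-1}(Vz)_-\qquad\text{for all }z .
$$
Now $Lz=d(z)-M^{-1}\lambda(z)$. So $Vz=0$ implies $z=0$, and $V$ is nonsingular. Letting $Vz$ run over the coordinate vectors and their negatives gives
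$$
LV^{-1}=\kappa_B^{1/2}D=\kappa_B^{1/2}M^{-1}D^{-1}.
$$
Thus $M=D^{-2}$ is diagonal, and $M^{1/2}\Sigma_{BB}M^{1/2}=\kappa_BVV^\top$. This matrix has trace $\kappa_Bb$ and largest eigenvalue $\kappa_B$, so it equals $\kappa_BI$. $\square$

*Proof of Corollary 2.1.* Write $K=\{x:Ax\ge\xi\}$ with $\xi\le0$, and put $d(z)=A\Pi_K(z)-\xi$. The first order conditions give $\Pi_K(z)-z=A^\top\lambda(z)$ for some $\lambda(z)$ satisfying (3). By Carathéodory's theorem, $\lambda(z)$ can be supported on a set of linearly independent rows of $A$. Choosing the first such set in a fixed order makes $\lambda$ a Borel function of at most linear growth.

With $\Delta=\Pi_K(z)-\Pi_K(z')$, the left side of (13) equals $\Delta^\top(z-z'-\Delta)$, which is at most $\|z-z'\|^2/4$. So every pair $(d_j,\lambda_j)$ is separated. By Lemma B.2,
$$
\|\mathbb E\,\Pi_K(Z)\|^2=\mathbb E[\lambda]^\top(\mathbb E[d]+\xi)\le bc^2.\qquad\square
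$$

## D Proof of results in Section 3.3

*Proof of Lemma 3.1.* We have $K'=\{x:Ax\ge\xi\,u^\top x/r\}$. Since $\xi\le0$,
$$
K\cap\{u^\top x\ge r\}\subset K',\qquad K'\cap\{u^\top x\le r\}\subset K .
$$
Suppose $u^\top\Pi_K(z)>r\ge u^\top\Pi_{K'}(z)$. Then both projections lie in $K\cap K'$, so they are equally far from $z$. By uniqueness of the projection they coincide, which is a contradiction. $\square$

*Proof of Theorem 3.3.* For random vectors we write $x\approx y$ if $\mathbb E\|x-y\|^2=o(b)$. For nonrandom matrices we write $P\approx Q$ if $\|P-Q\|_F^2=o(b)$, where $\|\cdot\|_F$ is the Frobenius norm. The trace norm is $\|\cdot\|_1$, and $\mathbf 1$ is the vector of ones.

**Step 1: each constraint separately.** Put
$$
d=AX,\qquad\lambda=A^{-\top}(X-TZ).
$$
These are the vectors of Section 2.1 for $p=b$, $W=(AA^\top)^{-1}$, $\widetilde\delta=ATZ$ and $\xi=0$. In this problem $\kappa_B\le1$. By (13) with $L=AT$, each pair $(d_j,\lambda_j)$ is separated as a function of $Z$.

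Multiplying the $j$th row of $A$ by $\beta>0$ leaves $K$ unchanged, multiplies $d_j$ by $\beta$ and divides $\lambda_j$ by $\beta$. Neither variable vanishes almost surely, since $TZ$ falls with positive probability in the interior of $K$, and also in the interior of its polar. We may therefore assume $\mathbb E[d_j^2]=\mathbb E[\lambda_j^2]$. By Lemma B.2 the common value is at most $1/2$.

By (6), the nonnegative numbers $c^2-\mathbb E[d_j]\mathbb E[\lambda_j]$ add up to $r_b^2-\|m\|^2=o(b)$. So, for any fixed $\varepsilon$, Lemma B.3 applies to all but $o(b)$ indices. For the other indices, the left side of (12) is at most $2$ for any unit vector. Let the $j$th row of $V$ be a unit vector minimising the left side of (12) for $(d_j,\lambda_j)$. Then
$$
d\approx(VZ)_+,\qquad\lambda\approx(VZ)_-.\tag{14}
$$

**Step 2: $V$ is nearly orthogonal.** Let $\widehat C=\{j:d_j>0\}$, and let $J$ be the orthogonal projection onto $\{x:(Ax)_j=0\text{ for }j\notin\widehat C\}$. By (3), $X$ lies in this subspace and $X-TZ=A^\top\lambda$ is orthogonal to it. Hence $X=JTZ$.

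The finitely many sets $\{z:\widehat C=C\}$ are convex, so their boundaries are null. The Lipschitz map $z\mapsto X$ therefore has Jacobian $JT$ almost everywhere. Put $\bar J=\mathbb E[J]$ and $\bar R=2\bar J-I$. Gaussian integration by parts gives $\mathbb E[XZ^\top]=\bar JT$, and hence
$$
P:=\mathbb E[dZ^\top]=A\bar JT,\qquad Q:=-\mathbb E[\lambda Z^\top]=A^{-\top}(I-\bar J)T .
$$

By Bessel's inequality, $\|\mathbb E[xZ^\top]\|_F^2\le\mathbb E\|x\|^2$ for any random vector $x$. Also $\mathbb E[(VZ)_\pm Z^\top]=\pm V/2$. Thus (14) gives $2P\approx V\approx2Q$. Since $\|V\|_F^2=b$, the Cauchy–Schwarz inequality gives $\|V^\top V-4Q^\top P\|_1=o(b)$.

The matrix $A$ cancels in the product $Q^\top P$, and
$$
I-4Q^\top P=(I-T^2)+T\bar R^2T .
$$
Both terms on the right are positive semidefinite. As $\operatorname{tr}(I-V^\top V)=0$, both have trace $o(b)$. Since $(I-T)^2\preceq I-T^2$ and $-I\preceq\bar R\preceq I$, it follows that
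$$
T\approx I,\qquad\bar R\approx0,\qquad\|I-V^\top V\|_1=o(b).\tag{15}
$$

The singular values $s_i$ of $V$ therefore satisfy $\sum_i(s_i-1)^2\le\sum_i|s_i^2-1|=o(b)$. By the polar decomposition, $V\approx O$ for an orthogonal matrix $O$. Multiplying $O$ by a reflection in a hyperplane changes it by $2$ in Frobenius norm, so we may also arrange that $Ou=\mathbf 1/\sqrt b$.

Let $v_1,\dots,v_b$ be the rows of $O$, and use them as coordinates from now on. That is, replace $Z,X,T,A$ by $OZ,OX,OTO^\top,AO^\top$. This leaves $d$ and $\lambda$ unchanged, and it preserves $T\approx I$ and $\bar R\approx0$. We now have
$$
d\approx Z_+,\qquad\lambda\approx Z_-,\qquad2Q\approx I,\qquad u=\mathbf 1/\sqrt b.\tag{16}
$$

**Step 3: proof of (8).** Let $\Gamma=\operatorname{var}(X)$. By (G3), $\Gamma\preceq I$. Since $X$ is orthogonal to $X-TZ$, (15) gives
$$
\operatorname{tr}\Gamma=\mathbb E[X^\top TZ]-\|m\|^2=\operatorname{tr}(T^2\bar J)-\|m\|^2=b\sigma^2+o(b).
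$$
By (16), $d-\mathbb E[d]\approx Z_+-c\mathbf 1$. So $\operatorname{tr}\operatorname{var}(d)=b\sigma^2+o(b)$ as well.

Next, $\|A\Gamma\|_F^2\le\operatorname{tr}(A\Gamma A^\top)=\operatorname{tr}\operatorname{var}(d)=O(b)$ and $\|\Gamma\|_F^2\le b$. We use $2Q\approx I$, and then $2Q^\top A=T(I-\bar R)\approx I$, to obtain
$$
\operatorname{tr}(A\Gamma)=\operatorname{tr}(2Q^\top A\Gamma)+o(b)=\operatorname{tr}\Gamma+o(b).
$$
Consequently
$$
\mathbb E\big\|(X-m)-(d-\mathbb E[d])\big\|^2=\operatorname{tr}\Gamma-2\operatorname{tr}(A\Gamma)+\operatorname{tr}\operatorname{var}(d)=o(b).
$$
Finally, $m=\|m\|\mathbf 1/\sqrt b\approx c\mathbf 1$. Hence $X\approx Z_+$, which is (8).

**Step 4: the active set says little about $|Z|$.** Let $R_0=\operatorname{diag}(\operatorname{sign}Z_j)$, and let $H=\widehat C\,\triangle\,\{j:Z_j>0\}$. If $j\in H$, then either $d_j=0$ and $Z_j>0$, or $\lambda_j=0$ and $Z_j\le0$. Hence
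$$
\sum_{j\in H}Z_j^2\le\|d-Z_+\|^2+\|\lambda-Z_-\|^2 .
$$
Put $\epsilon_b=b^{-1}\sum_j\operatorname{pr}(j\in H)$. By (16), $\epsilon_b\le\operatorname{pr}(|N|\le t)+o(1)/t^2$ for every $t>0$. So $\epsilon_b\to0$. By subadditivity and concavity, the Shannon entropy of the random set $H$ satisfies
$$
\operatorname{Ent}(H)\le-b\{\epsilon_b\log\epsilon_b+(1-\epsilon_b)\log(1-\epsilon_b)\}=o(b).
$$

We now apply a standard entropy bound for conditional means (compare Russo and Zou, 2016). The centred vector $\zeta=|Z|-2c\mathbf 1$ is independent of $R_0$. By (G3), $\mathbb E[e^{y^\top\zeta}\mid R_0]\le e^{\|y\|^2/2}$ for all $y\in\mathbb R^b$.

Let $\mathcal G$ be the finite $\sigma$-field generated by $(R_0,H)$. Consider an atom $E$ of $\mathcal G$, with conditional probability $p_E>0$ given its value of $R_0$. By Jensen's inequality,
$$
y^\top\mathbb E[\zeta\mid E]\le\tfrac12\|y\|^2+\log(1/p_E).
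$$
Take $y=\mathbb E[\zeta\mid E]$ and average over the atoms. This gives
$$
\mathbb E\big\|\mathbb E[\zeta\mid\mathcal G]\big\|^2\le2\operatorname{Ent}(H\mid R_0)\le2\operatorname{Ent}(H)=o(b).\tag{17}
$$

**Step 5: proof of (9).** The matrix $R=2J-I$ is symmetric and orthogonal. It is a function of $\widehat C$, so it is $\mathcal G$-measurable. By (15) and Step 3,
$$
RZ\approx RTZ=2X-TZ\approx2Z_+-Z=|Z| .
$$
Multiplying by $R$ gives $R|Z|\approx Z=R_0|Z|$, that is, $(R-R_0)(2c\mathbf 1+\zeta)\approx0$. Taking conditional expectations given $\mathcal G$ and using (17), we obtain $(R-R_0)\mathbf 1\approx0$. Equivalently,
$$
\mathbb E\|(R-R_0)u\|^2\to0.\tag{18}
$$

Consider the Lipschitz function $\chi(Z)=u^\top X-\frac12u^\top TZ-\frac12u^\top|Z|$. Almost everywhere,
$$
\nabla\chi=TJu-\tfrac12Tu-\tfrac12R_0u=\tfrac12T(R-R_0)u-\tfrac12(I-T)R_0u .
$$
The first term tends to zero in $L^2$ by (18). The entries of $R_0u$ are independent and centred, with variance $1/b$. So $\mathbb E\|(I-T)R_0u\|^2=\|I-T\|_F^2/b\to0$. By (G3), $\operatorname{var}\chi(Z)\to0$, which is (9).

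**Step 6: the normal limit.** Put $w=Tu$ and $\mathcal I=\{j:|w_j|>b^{-1/4}\}$. This set has at most $\sqrt b$ elements. So deleting the terms $\zeta_j$, $j\in\mathcal I$, from (9) causes an error that vanishes in $L^2$. What remains is
$$
\frac12\sum_{j\in\mathcal I}w_jZ_j+\frac12\sum_{j\notin\mathcal I}\big(w_jZ_j+b^{-1/2}\zeta_j\big).
$$
The first sum is exactly normal and is independent of the second. The second has independent centred terms whose third absolute moments add up to $O(b^{-1/4})$. Since $Z_j$ and $\zeta_j$ are uncorrelated, its variance is bounded away from zero, and the total variance tends to $(\omega+1-2/\pi)/4$. Lyapunov's theorem completes the proof. $\square$

## E Proof of results in Sections 3.1 and 3.2

The substitution $x=(W/\kappa)^{1/2}\delta$ puts $Y$ in the form
$$
u^\top\Pi_K(\widetilde X),\qquad K=\{x:Ax\ge\xi\},\qquad\widetilde X\sim N(0,S),\tag{19}
$$
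where $A$ has $b$ linearly independent rows, $\xi\le0$, $\|u\|=1$ and $0\prec S\preceq I$. Any variable of this form is a 1-Lipschitz function of a standard normal vector, so its variance is at most one.

When $W=\Sigma^{-1}$, the vector $\delta^U$ is independent of $\widetilde\delta_B$ and has variance $W_{UU}^{-1}$. Then (4) and the substitution $x=M^{1/2}\delta_B$ give
$$
Y=\rho Y_0+(1-\rho^2)^{1/2}N,\tag{20}
$$
where $Y_0$ has the form (19) with $S=I$, and $N$ is independent of $Y_0$.

*Proof of Corollary 3.1.* Let $F$ be the rearrangement of $Y$. By (10), (G1) and the Lipschitz property, $\operatorname{pr}(Y\le F(x)+r)\ge\Phi(x+r)$ for $r>0$. So $F(x+r)\le F(x)+r$. As $F$ is nondecreasing,
$$
F(z)-\mathbb E[F(N)]\le\mathbb E[(z-N)_+]=z+\mathbb E[(N-z)_+].
$$
The same bound holds for $\mathbb E[F(N)]-F(-z)$. Now $Y$ lies in $[F(-z),F(z)]$ with probability at least $2\Phi(z)-1$, and $|\mathbb E[Y]|\le\rho r_b$ by (7). For $z=1.96$ we have $\mathbb E[(N-z)_+]<0.01$. $\square$

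The remaining results rest on the following one-sided bound.

**Lemma E.1.** *Along any sequence $b\to\infty$, let $Y_b$ be of the form (19). Then*
$$
\limsup\operatorname{pr}(Y_b>r_b+t)\le1-\Phi(t/\sigma)
$$
*for every $t\ge0$. If $S=I$ throughout, this holds for every real $t$.*

*Proof.* Pass to a subsequence along which the probability tends to its upper limit $\ell$. We may assume $\ell>0$.

The determinant of $(A-\xi u^\top/r)A^\top$ is an affine function of $1/r$ that is nonzero at $1/r=0$. So, for large $b$, we can choose a positive $r\in[r_b+t-1/b,\,r_b+t]$ such that $A'=A-\xi u^\top/r$ has rank $b$. Let $K'=\{x:A'x\ge0\}$, $X=\Pi_{K'}(\widetilde X)$ and $m=\mathbb E[X]$. By Lemma 3.1,
$$
\liminf\operatorname{pr}(u^\top X>r)\ge\ell.\tag{21}
$$

Let $\mathcal V$ be the row space of $A'$. The component of $X$ in $\mathcal V^\perp$ equals that of $\widetilde X$, so $m\in\mathcal V$. In an orthonormal basis of $\mathcal V$, the component of $X$ in $\mathcal V$ is a projection of the kind considered in Theorem 3.3, with $T=I$ if $S=I$. Theorem 2.2 gives $\|m\|\le r_b$.

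On the other hand, (21) and Chebyshev's inequality give $u^\top m\ge r_b-O(1)$. Hence $\|m\|/r_b\to1$, and $u_0=m/\|m\|$ satisfies $\|u-u_0\|\to0$. By (G3), $(u-u_0)^\top(X-m)\to0$ in $L^2$.

Along a further subsequence, Theorem 3.3 now shows that $u^\top(X-m)$ converges in distribution to $N(0,\sigma_*^2)$. Here $0<\sigma_*\le\sigma$, and $\sigma_*=\sigma$ if $S=I$. Since $r-u^\top m\ge t-1/b$, (21) gives $\ell\le1-\Phi(t/\sigma_*)$. Both claims follow. $\square$

*Proof of Theorem 3.1.* The expression in braces is $\operatorname{pr}(|\rho r_b+\sigma_\rho N|\le r)$.

By the central limit theorem, the Kolmogorov distance between $b^{-1/2}\sum_j(Z_j)_+$ and $r_b+\sigma N$ tends to zero. Scaling and adding an independent variable do not increase this distance. So (5) gives the required upper bound on $\mathrm{CP}_b(r,\rho)$, uniformly in $(r,\rho)$.

Suppose the matching lower bound fails. Then there are $\varepsilon>0$ and a sequence of $(b,r,\rho,Y)$, with $b\to\infty$, such that
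$$
\operatorname{pr}(|Y|>r)\ge\operatorname{pr}(|\rho r_b+\sigma_\rho N|>r)+\varepsilon.\tag{22}
$$
We use the representation (20). By Corollary 2.1, and changing the sign of $a$ if necessary, we may assume $0\le\mathbb E[Y_0]\le r_b$. We may also assume $\rho\to\rho_*$.

Suppose $\rho_*=0$. Then $Y-(\rho\,\mathbb E[Y_0]+N)\to0$ in $L^2$, and $\sigma_\rho\to1$. The normal density is bounded, and $\operatorname{pr}(|x+N|>r)$ is nondecreasing in $x\ge0$. Hence
$$
\operatorname{pr}(|Y|>r)=\operatorname{pr}(|\rho\,\mathbb E[Y_0]+N|>r)+o(1)\le\operatorname{pr}(|\rho r_b+\sigma_\rho N|>r)+o(1),
$$
which contradicts (22).

Suppose $\rho_*>0$. Then $\rho r_b\to\infty$. The right side of (22) cannot exceed one, so $r\to\infty$. By Chebyshev's inequality, $\operatorname{pr}(Y<-r)\le r^{-2}\to0$.

Both sides in Lemma E.1 are monotone in $t$, and the right side is a continuous survival function. So the bound holds uniformly in $t$:
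$$
\sup_x\big\{\operatorname{pr}(Y_0>x)-\operatorname{pr}(r_b+\sigma N>x)\big\}\le o(1).
$$
Conditioning on the normal term in (20) gives $\operatorname{pr}(Y>r)\le\operatorname{pr}(\rho r_b+\sigma_\rho N>r)+o(1)$. This again contradicts (22). $\square$

*Proof of Corollary 3.2.* The stated main term equals $\rho^2r_b^2+\sigma_\rho^2$, which is attained by (5). By (20), it remains to show that $\mathbb E[Y_0^2]\le r_b^2+\sigma^2+o(1)$ along every sequence.

We may assume $\mathbb E[Y_0]\ge0$ and $\mathbb E[Y_0^2]\ge r_b^2$. Then $r_b^2-1\le(\mathbb E[Y_0])^2\le r_b^2$, so $\mathbb E[Y_0]-r_b\to0$. By (G3), every subsequence has a further subsequence along which $Y_0-\mathbb E[Y_0]$ converges in distribution, together with its moments.

The limit has mean zero. By Lemma E.1 it is stochastically no larger than $\sigma N$, so it has the law of $\sigma N$. Hence $\operatorname{var}(Y_0)\to\sigma^2$, and the result follows. $\square$

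*Proof of Theorem 3.2.* Fix $t>\sigma\Phi^{-1}(1-\alpha)\ge0$, and take any sequence of problems with $b\to\infty$. Changing the sign of $a$ if necessary, assume $\mathbb E[Y]\ge0$. By Chebyshev's inequality, $\operatorname{pr}(Y<-r_b-t)\to0$. By Lemma E.1,
$$
\limsup\operatorname{pr}(|Y|>r_b+t)\le1-\Phi(t/\sigma)<\alpha .
$$
As the sequence was arbitrary, $q_b(\alpha)\le r_b+t$ for all large $b$.

Now fix $t<\sigma\Phi^{-1}(1-\alpha)$, and take (5) with $\rho=1-1/b$. This problem has $W=\Sigma^{-1}$ and $a_B=0$, and $Y-r_b$ converges in distribution to $\sigma N$. So $\operatorname{pr}(|Y|\le r_b+t)\to\Phi(t/\sigma)<1-\alpha$. Hence $q_b(\alpha)\ge r_b+t$ for all large $b$, in the restricted class as well. $\square$
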